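# What Lagrangian Q-Functions Leave Out: Memory Bounds for Discounted Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning methods for restless multi-armed bandits (RMABs) replace each arm's transition model by Q-tables indexed by a Lagrange multiplier. The LPQL algorithm of Killian, Biswas, Shah and Tambe learns the whole curve $\lambda\mapsto Q(s,a,\lambda)$. We show how far this approach can be improved in the worst case under discounting. First, for $N$ two-action arms with nonnegative rewards and budget $B$, the best approximation ratio obtainable from the exact curves is exactly $B/N$. Second, we bound the number of bits needed to specify any policy that loses at most $\varepsilon$ per arm from every initial state profile. Fix the discount factor, and take identical arms with $S$ states, $\varepsilon=S^{-c}$, $M\le\min\{\sqrt S,1/\varepsilon\}$ actions with unit non-passive costs, sufficiently many arms, and a budget covering a fixed fraction of them. The number of bits is $\Theta(S^2M\log S)$ for $c>1/2$, the size of the full model. It is $SM\varepsilon^{-2}\exp(-\Theta(\sqrt{\log(1/\varepsilon)}))$ for $0<c\le1/2$. The lower bounds hold even when the exact curves are supplied for free.

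## 1 Introduction

In a *restless multi-armed bandit*, a planner divides a per-round budget among $N$ independently evolving processes. A health worker deciding which patients to call or visit is a standard example. The dynamics are usually unknown, and a popular response is to learn single-arm Q-values in which actions are charged a price $\lambda$.

Killian et al. [1] developed this approach for multi-action RMABs. Their algorithm MAIQL learns the prices at which adjacent actions tie. Their algorithm LPQL learns $Q(s,a,\lambda)$ on a grid of prices, and their analysis concerns the gain from refining that grid. In the limit, LPQL knows the *Q-curves*, that is, $Q(s,a,\lambda)$ for all $s$, $a$ and $\lambda$.

There are two ways to try to improve such a method. One could use the curves more cleverly, or one could store some other compact table. This paper gives the limits of both, for discounted rewards in $[0,1]$.

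1. **We find the exact worst-case value of the Q-curves.** For two-action arms, the best ratio that a policy built from them can guarantee is $B/N$, even if it keeps learning while it runs (Theorem 1). The single table at $\lambda=0$ already attains this ratio.

2. **We show that no compact table suffices at high accuracy.** Fix the discount factor and the budget fraction, and require a loss of at most $\varepsilon$ per arm from every initial profile. For moderately many actions, a policy needs $\min\{S,\varepsilon^{-2+o(1)}\}$ bits per state-action pair in the worst case, up to a constant factor (Theorem 2). The hard arms all have the same Q-curves. By comparison, an optimal policy for one MDP takes $\lceil\log_2M\rceil$ bits per state.

3. **We give a nearly matching summary.** It combines a table over a coarse grid of price *sequences* with a short list of sampled transitions. It works for heterogeneous arms and general costs once $N$ is at least a constant times $\varepsilon^{-2}$ (Theorem 3). For $\varepsilon=S^{-c}$, the two bounds show that model-sized memory is necessary exactly when $c>1/2$ (Corollary 4).

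## 2 Related Work

Particular Lagrangian methods are known to fail. Weber and Weiss [2] showed that Whittle's policy need not be asymptotically optimal. Ghosh et al. [3] showed that with discount factor $\beta$ it can lose a factor close to $1/(1-\beta)$ on indexable arms. Adelman and Mersereau [4] showed that the Lagrange bound can be very loose. These results leave open whether another use of the same Q-curves could succeed, which Theorem 1 rules out. With a known model, time-dependent prices give an $O(\sqrt N)$ optimality gap [3, 5]. Our upper bound uses that idea.

On the learning side, Avrachenkov, Borkar and Shah [6] reduce memory by learning Lagrangian indexes in place of Whittle indexes. Wu et al. [7] study the sample complexity of weakly coupled MDPs. For one MDP, Strehl et al. [8] gave a learner that is *model-free*, in the sense of using asymptotically less space than the model. We know of no earlier lower bound that excludes this for RMABs.

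Another literature asks what policies and values reveal about a model. Richens et al. [9] recover transitions from an agent that handles many goals, and Letcher et al. [10] study recovery from Q-values. Harwood et al. [11] show that an optimal policy for a single reward carries $S\log M$ bits about its environment. Models that agree on a class of value functions appear in [12, 13]. In our setting the reward and budget are fixed, and the role of the many goals is played by the states of the other arms.

Our techniques are closest to work on sums of hinge functions. Li, Wang and Woodruff [14] proved $\widetilde\Omega(\varepsilon^{-2})$ sketching bounds in logarithmic dimension. Li, Lin and Woodruff [15] obtained $\widetilde\Theta(\varepsilon^{-2d/(d+3)})$ in constant dimension $d$. We borrow the use of nearly orthogonal ridge functions from Makovoz [16] and Siegel and Xu [17]. Our setting has three further requirements. The queries must arise from a hard budget, the stored data must be invisible at constant prices, and a constant fraction of the transition probabilities must carry information while $d$ grows. Our summary combines covering with sampling, as in [16], through a control variate of the kind used in variance-reduced value iteration [18].

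## 3 Preliminaries and Notations

An arm has $S$ states, actions $0,\dots,M-1$, rewards $r(s)\in[0,1]$ and transition function $T(s,a,s')$. The passive action has cost $c_0=0$, and all positive costs lie in $[1,\bar c]$. We say that costs are *unit* if $c_a=1$ for all $a\ge1$. The discount factor is $\beta\in(0,1)$, and
$$H=1/(1-\beta),\qquad b=\ln(1/\beta).$$

A policy picks one action per arm in each round $t=0,1,\dots$, with total cost at most $B$. It may be randomized and history-dependent. Its expected discounted reward from the profile $\mathbf s=(s^1,\dots,s^N)$ is $J^\pi(\mathbf s)$, and the optimum is $J(\mathbf s)$. The policy is *$\varepsilon$-optimal* if $J^\pi(\mathbf s)\ge J(\mathbf s)-\varepsilon N$ for every $\mathbf s$.

For a bounded *price path* $\boldsymbol\lambda=(\lambda_0,\lambda_1,\dots)$, let $V(s,\boldsymbol\lambda)$ be the largest value of
$$\mathbb E\sum_t\beta^t\big(r(s_t)-\lambda_tc_{a_t}\big)$$
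for one arm started at $s$. Define $Q(s,a,\boldsymbol\lambda)$ in the same way, with first action $a$. The *Q-curves* are the restrictions of $Q$ to constant paths $\lambda\in\mathbb R$. They determine the discounted Whittle and multi-action indexes and the Lagrange policy of [1].

**Definition (Memory).** Fix $S,M,N,B,\beta,\varepsilon$ and the costs. Consider lists of policies such that, for every arm, some listed policy is $\varepsilon$-optimal for $N$ copies of that arm. Let $\mathrm{mem}$ be $\log_2$ of the length of the shortest list. Let $\mathrm{mem}_Q$ be the corresponding worst-case quantity when the list may depend on the arm's Q-curves.

Clearly $\mathrm{mem}_Q\le\mathrm{mem}$. A learner whose final memory state always specifies an $\varepsilon$-optimal policy needs at least $\mathrm{mem}$ bits, however long it trains.

We use the standard weak duality bound in the following form.

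**Lemma 1.** *For every policy $\pi$ and bounded path $\boldsymbol\lambda\ge0$,*
$$J^\pi(\mathbf s)\le B\sum_t\beta^t\lambda_t+\sum_i\mathbb E\,Q^i(s^i,a^i_0,\boldsymbol\lambda).$$

*Proof.* Add the nonnegative quantity $\sum_t\beta^t\lambda_t(B-\sum_ic_{a^i_t})$ to the reward and group the terms by arm. For arm $i$, the other arms act only as randomization of its policy. Given its first action, its terms therefore have expectation at most $Q^i(s^i,a_0^i,\boldsymbol\lambda)$. ∎

## 4 Lower Bound: Q-Curves

A constant price measures how much budget an arm uses, but not when it uses it. We exploit this by hiding the rounds in which arms will compete.

### 4.1 Construction

There are two actions with unit costs. Let $m=\lceil N/B\rceil$ and $L\ge m$. We build one arm for each $m$-element set $\Theta\subseteq\{0,\dots,L-1\}$. There are two absorbing states, *good* and *out*. The good state pays 1 and all other states pay 0.

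All arms start at $u_0$. The passive action moves $u_j$ to $u_{j+1}$, where $u_L$ is *out*. Acting at $u_j$ *enrolls* the arm. It then passes through waiting states $(j,t)$ in rounds $t=j+1,\dots,L$, whatever actions are taken.

Only the next transition depends on $\Theta$. Let $\nu(j)\in\{1,\dots,m\}$ be the rank of $j$ in $\Theta$, and put $\nu(j)=m$ if $j\notin\Theta$. From $(j,L)$, the arm moves to $o_{\nu(j)}$ with probability $\beta^{m-\nu(j)}$, and to *out* otherwise. For $\nu>1$, the state $o_\nu$ moves to $o_{\nu-1}$. At $o_1$, acting leads to *good* and not acting leads to *out*.

### 4.2 Theoretical Guarantees

**Theorem 1.** *Fix $\beta\in(0,1)$ and integers $1\le B<N$, with two actions and unit costs.*

*(a) For any arms, a policy determined by the tables $Q^i(\cdot,\cdot,0)$ satisfies $J^\pi(\mathbf s)\ge(B/N)J(\mathbf s)$ for all $\mathbf s$.*

*(b) For every $\eta>0$, there are a profile $\mathbf s$ and a finite family of indexable arms with identical Q-curves such that every policy satisfies $J^\pi(\mathbf s)\le(B/N+\eta)J(\mathbf s)$ on $N$ copies of some member.*

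*Proof.* (a) Select the $B$ arms with the largest $V^i(s^i,0)$. Play them greedily with respect to $Q^i(\cdot,\cdot,0)$ and leave the others passive. This earns at least $(B/N)\sum_iV^i(s^i,0)\ge(B/N)J(\mathbf s)$.

(b) Use the construction with $L\ge m/\eta$. Put $\widetilde V(s)=V(s,\lambda)-V(\mathit{out},\lambda)$. Then $\widetilde V(o_\nu)=\beta^{\nu-1}\widetilde V(o_1)$. So the expectation of $\widetilde V$ after leaving $(j,L)$ is $\beta^{m-1}\widetilde V(o_1)$ for every $\Theta$. All members therefore have the same Q-curves.

At $u_j$ with $j<L-1$, enrolling one round later changes only the time of the enrollment payment. Acting there is thus optimal exactly when $\lambda\le0$. In every other state, the advantage of acting decreases in $\lambda$ with slope at most $-1$. Hence the arms are indexable.

An enrolled arm that is served on reaching $o_1$ earns, in expectation,
$$\beta^{m-\nu}\beta^{L+\nu+1}H=\beta^{L+m+1}H=:g.$$
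A planner who knows $\Theta$ enrolls all arms, at most $B$ in each round of $\Theta$. These groups reach $o_1$ in different rounds, so $J(\mathbf s)=Ng$.

Now fix any policy and draw $\Theta$ uniformly. The history through round $L$ is independent of $\Theta$. So at most $Nm/L$ arms enroll in rounds of $\Theta$ in expectation, and each earns at most $g$ in expectation. Every other enrolled arm needs service in the same round $L+m$, so together those arms earn at most $Bg$. The average of $J^\pi(\mathbf s)$ over $\Theta$ is at most $(B+\eta N)g$. ∎

The loss is also large in absolute terms. Since $L$ and $m$ do not depend on $\beta$, the ratio of $J(\mathbf s)$ to the largest possible reward $NH$ tends to 1 as $\beta\to1$.

## 5 Lower Bound: Memory

The example above hides only the set $\Theta$. We now hide as many real parameters as the model has, up to a constant factor. The idea is to choose the initial states of the other arms so that they impose a chosen price path on a group of test arms. The first decision of a good policy then reveals the value of the test arms under that path.

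### 5.1 Construction

Fix $\beta$ and $\alpha\in(0,1/2]$, and let $k$ be a large integer. Costs are unit, $B$ is an integer, and
$$S\ge k,\qquad 2\le M\le k^{2/3},\qquad N\ge\ln k,\qquad \alpha N\le B\le(1-\alpha)N.\tag{1}$$
For now assume also that $\varepsilon\ge k^{-3/4}$.

Let $d=\lceil\frac32\sqrt{(\ln k)/b}\,\rceil$, and let $m$ be the largest even integer with $16d^2m^{d+3}\le k/4$. Put
$$R=8dm^2,\qquad P=dmR,\qquad K=m^d,\qquad D=2d+3,\qquad \kappa=\frac{\beta^{D+1}}{4P}.$$
As $k\to\infty$, we have $\ln m=(\frac23+o(1))\sqrt{b\ln k}$, so $(1+2/m)^{d+3}\to1$. It follows that
$$2KP=(1-o(1))\frac k4,\qquad P=e^{(2+o(1))\sqrt{b\ln k}},\qquad\beta^{-(D+1)}=e^{(3+o(1))\sqrt{b\ln k}}.\tag{2}$$
Let $\mathcal W=\{0,\dots,m-1\}^d$. Since $K\ge M$, we can give the non-passive actions distinct labels $v_a\in\mathcal W$.

Unspecified rewards are zero, and unassigned probability goes to an absorbing state *out*.

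**Basic states.** The state *win* pays 1 and moves to *out*. Two *filler* states pay 0 and 1. From either one, the passive action leads to the first and any other action leads to the second.

**Offers.** There is a state $o(t,y)$ for each $0\le t\le D$ and each multiple $y\in[0,1]$ of $1/P$. For $t=0$ we also include the multiples of $1/\lceil1/\varepsilon\rceil$. If $t>0$, every action moves $o(t,y)$ to $o(t-1,y)$. At $o(0,y)$, a non-passive action leads to *win* with probability $y$.

We combine offers into lotteries. Let $u,\omega_2,\dots,\omega_D\ge0$ have sum at most $2P$. The *lottery* $(u,\omega)$ for round $\tau\in\{0,1\}$ assigns probability $\kappa u\beta^{-(\tau+1)}$ to *win* and probability $\kappa\omega_t\beta^{-(t+1)}$ to $o(t-\tau-1,1)$. Its total mass is at most $1/2$. If it is drawn in round $\tau$ under prices $\boldsymbol\lambda\ge0$, its value discounted to round 0 is
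$$\kappa\Big(u+\sum_t\omega_t\xi_t\Big),\qquad\text{where }\xi_t=(1-\lambda_t/\beta)^+.\tag{3}$$
Indeed, an offer with $y=1$ that falls due in round $t$ is worth $\beta^t(\beta-\lambda_t)^+$.

**Hinges.** There is a state $h(w,u)$ for each $w\in\mathcal W$ and $u\in\{0,\dots,2P-1\}$. A non-passive action draws the round-1 lottery $(u,0)$. The passive action draws the round-1 lottery $(0,\omega)$, whose only nonzero weights are among
$$\omega_2=P-R\sum_iw_i,\qquad\omega_3=P,\qquad\omega_{3+i}=Rw_i\quad(1\le i\le d).$$
These weights are nonnegative and sum to $2P$ for every $w$.

**Roots.** By (2), we have used at most $k/2$ states. The remaining states, at least $S/2$ of them, are *roots*. At a root the passive action leads to *out*.

Each root $s$ and action $a\ge1$ carries its own parameter $f=f^{s,a}$. This is a family of functions $f_w:\mathbb Z_P\to[-1,1]$ satisfying $f_{\bar w}=-f_w$, where $\bar w_i=m-1-w_i$. Since $m$ is even, $\bar w\ne w$. Choosing one $w$ from each pair identifies $f$ with a point of $[-1,1]^p$, where $p=KP/2$. Define
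$$\gamma_{w,0}=f_w(1)-f_w(0),\qquad\gamma_{w,u}=f_w(u+1)-2f_w(u)+f_w(u-1)\quad(1\le u<2P),$$
$$T\big(s,a,h(w,u)\big)=\frac{1+\gamma_{w,u}/4}{4KP}.$$
We have $|\gamma_{w,u}|\le4$ and $\sum_w\gamma_{w,u}=0$. So these probabilities are nonnegative and sum to $1/2$.

The other half of the row contains the round-0 lottery with $u=dm^2-\|v_a\|^2$, with $\omega_{d+3+i}=2m\,v_{a,i}$ for $1\le i\le d$, and with all other weights zero. Its weights sum to at most $3dm^2\le2P$. This lottery will let the prices select an action.

### 5.2 Theoretical Guarantees

A *query* consists of an action $a^*\ge1$, an integer $x_0\in\{0,\dots,P-1\}$ and a vector $x\in\{0,\dots,R-1\}^d$. It sets $\lambda_t=\beta(1-\xi_t)$ for $2\le t\le D$, where
$$\xi_2=0,\qquad\xi_3=x_0/P,\qquad\xi_{3+i}=x_i/R,\qquad\xi_{d+3+i}=v_{a^*,i}/m.$$
All of these are multiples of $1/P$. The query sets $\lambda_1=0$ and $\lambda_t=0$ for $t>D$, and it leaves $\lambda_0$ free. Define
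$$F_f(x_0,x)=\sum_{w\in\mathcal W}f_w\big(x_0+\langle w,x\rangle\big),\qquad\sigma=\frac{\kappa}{16KP}.$$

**Lemma 2.** *All arms in the family have the same Q-curves. Under a query, every root $s$ and action $a\ge1$ satisfy*
$$Q(s,a,\boldsymbol\lambda)=A-\lambda_0-\kappa\|v_a-v_{a^*}\|^2+\sigma F_{f^{s,a}}(x_0,x),\tag{4}$$
*where $A$ depends only on the query. In particular, $a^*$ is the best non-passive action at $s$.*

*Proof.* At a constant price $\lambda\ge0$, all $\xi_t$ are equal. By (3), $V(h(w,u),\lambda)$ then does not depend on $w$. At $\lambda<0$, always acting is optimal from every successor of a hinge. Each successor has value $V(\cdot,0)-\lambda H$, so the same conclusion holds. For each $u$, the mass $\sum_wT(s,a,h(w,u))$ does not depend on $f$. No transition enters a root, so the Q-curves do not depend on the parameters.

Now fix a query and put $z_w=x_0+\langle w,x\rangle$, an integer in $[0,2P)$. Since $\lambda_1=0$, equation (3) shows that occupying $h(w,u)$ in round 1 is worth
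$$\kappa\max\{u,z_w\}=\kappa\big(u+(z_w-u)^+\big).$$
Summing second differences gives $\sum_u\gamma_{w,u}(z_w-u)^+=f_w(z_w)-f_w(0)$. Also $\sum_w\gamma_{w,u}=0$ and $\sum_wf_w(0)=0$. The hinges therefore contribute $\sigma F_f(x_0,x)$ plus a term that depends only on the query.

The lottery at the root contributes $\kappa(dm^2+\|v_{a^*}\|^2-\|v_a-v_{a^*}\|^2)$. This proves (4). Finally, $|\sigma F_f|\le\sigma K<\kappa/2$, and distinct labels are at distance at least 1. ∎

The next lemma makes the hard budget produce these prices exactly.

**Lemma 3.** *Suppose one policy is $\varepsilon$-optimal for two members of the family. Let $f$ and $f'$ be their parameters at the same root $s$ and action $a^*\ge1$. Then*
$$\max_{x_0,x}|F_f-F_{f'}|\le\frac{10D\varepsilon}{\alpha\sigma}.$$

*Proof.* Fix a query $(a^*,x_0,x)$. Let $\lambda_0/\beta\in[0,1]$ be a multiple of $1/\lceil1/\varepsilon\rceil$, to be chosen below. Put $n=\min\{B,\lfloor(N-B)/D\rfloor\}$. By (1), $n\ge\alpha N/(2D)$ for large $k$. Consider the profile $\mathbf s$ with

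- $n$ test arms at $s$;
- $B-n$ arms in a filler state;
- $n$ *bidders* at $o(t,\lambda_t/\beta)$ for each $t\in\{0,2,3,\dots,D\}$;
- all remaining arms at *out*.

The first three groups contain $B+nD\le N$ arms. We claim that every member of the family satisfies
$$J(\mathbf s)=B\sum_t\beta^t\lambda_t+\sum_iV(s^i,\boldsymbol\lambda).\tag{5}$$

To see this, let the fillers always act. This is optimal under $\boldsymbol\lambda$ because every price is at most $\beta$. Let each test arm follow an optimal single-arm policy for $\boldsymbol\lambda$. These choices leave between 0 and $n$ units of budget in each round. In round $t\in\{0,2,\dots,D\}$, spend what is left on the bidders whose offers fall due. They are indifferent about acting at price $\lambda_t$. All other actions are passive. Every arm then attains its value under $\boldsymbol\lambda$, and the budget is exhausted whenever the price is positive. With Lemma 1, this proves (5).

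By (5) and Lemma 1, any policy $\pi$ satisfies
$$J(\mathbf s)-J^\pi(\mathbf s)\ge\sum_{\text{test arms }i}\mathbb E\big[V(s,\boldsymbol\lambda)-Q(s,a_0^i,\boldsymbol\lambda)\big].\tag{6}$$

Let $G\ge G'$ be the values of $Q(s,a^*,\boldsymbol\lambda)+\lambda_0$ in the two members. They do not depend on $\lambda_0$. They lie in $[0,\beta]$, because a test arm wins at most once and not in round 0. Choose $\lambda_0$ within $\varepsilon/2$ of $(G+G')/2$.

The passive action has $Q(s,0,\boldsymbol\lambda)=0$. In the member with value $G$, a passive test arm therefore contributes at least $G-\lambda_0$ to (6). In the other member, Lemma 2 shows that a non-passive test arm contributes at least $\lambda_0-G'$. Both amounts are at least $(G-G'-\varepsilon)/2$.

The first action of the policy has the same distribution in both members. Adding the two losses gives
$$n(G-G'-\varepsilon)/2\le2\varepsilon N.$$
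Hence $G-G'\le5\varepsilon N/n\le10D\varepsilon/\alpha$, and (4) finishes the proof. ∎

It remains to show that $F_f$ retains much of $f$. We prove the following in Appendix A.

**Lemma 4.** *There is an orthogonal projection $\Pi$ on $\mathbb R^p$, of rank at least $p/2$, such that $\|\Pi f\|_2\le\sqrt P\max_{x_0,x}|F_f|$ for all $f\in\mathbb R^p$.*

**Theorem 2.** *For each $\beta\in(0,1)$ and $\alpha\in(0,1/2]$ there is a $k_0$ with the following property. Suppose that costs are unit, $k\ge k_0$ and $B$ are integers, and (1) holds. If $\rho\in[k^{-1/6},1/2]$ and*
$$0<\varepsilon\le\rho\,k^{-1/2}e^{-7\sqrt{b\ln k}},$$
*then*
$$\mathrm{mem}_Q\ge\tfrac1{200}\,SMk\log_2(1/\rho).$$

*Proof.* By monotonicity we may take $\varepsilon$ equal to its upper bound, which exceeds $k^{-3/4}$ for large $k$. By Lemma 2, a single list must serve the whole family.

Suppose two members share an $\varepsilon$-optimal policy. The map $f\mapsto F_f$ is linear, so Lemmas 3 and 4 give $\|\Pi(f-f')\|_2\le\delta\sqrt p$ in every row, where
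$$\delta=\frac{10D\varepsilon}{\alpha\sigma}\sqrt{\frac2K}=\frac{640\sqrt2\,D}{\alpha}\,\varepsilon\sqrt{KP}\,P^{3/2}\beta^{-(D+1)}.$$
By (2), $\delta\le\varepsilon\sqrt k\,e^{(6+o(1))\sqrt{b\ln k}}\le\rho/73$ for large $k$.

Fix $f'$. The admissible $f\in[-1,1]^p$ lie in the product of a ball of radius $\sqrt p$ in $\ker\Pi$ and a ball of radius $\delta\sqrt p$ in the range of $\Pi$. In dimension $q\le p$, a ball of radius $\sqrt p$ has volume at most $(2\pi ep/q)^{q/2}\le(2\pi e)^{p/2}$. So the admissible fraction of the cube is at most
$$2^{-p}(2\pi e)^p\delta^{p/2}=(\pi^2e^2\delta)^{p/2}\le\rho^{p/2}.$$

There are at least $(S/2)(M-1)\ge SM/4$ rows, each with its own parameter. One policy is therefore $\varepsilon$-optimal for at most a $\rho^{SMp/8}$ fraction of the family. Since $p=(1-o(1))k/16$, any list that covers the family has length at least $\rho^{-SMk/200}$. ∎

### 5.3 Limitations

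Theorems 1 and 2 are worst-case statements about discounted problems with absorbing states. They do not cover the average-reward criterion, and they are consistent with the good performance of LPQL in the experiments of [1]. Theorem 2 is asymptotic in $k$. It also uses the requirement that one policy work from every initial profile.

## 6 Algorithm: Price-Path Tables

We now show that Theorem 2 is nearly tight. In this section the arms may differ and the costs are general. Constants in $O(\cdot)$ and $o(\cdot)$ depend only on $\beta$ and $\bar c$. We write $\ell=\ln(1/\varepsilon^2)$.

### 6.1 Algorithm

Let $\Omega=[0,H]^{\mathbb N}$, and let $\boldsymbol\mu^+=(\mu_1,\mu_2,\dots)$ be the shift of $\boldsymbol\mu\in\Omega$. The quantity to be approximated is
$$W(s,a,\boldsymbol\mu)=r(s)+\beta\sum_{s'}T(s,a,s')V(s',\boldsymbol\mu).$$
It satisfies $V(s,\boldsymbol\mu)=\max_a\{W(s,a,\boldsymbol\mu^+)-\mu_0c_a\}$.

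**Grid.** For $z\ge1$, define a rounding map $g_z$ on $\Omega$. It rounds $\mu_t$ down to a multiple of $He^{bt-z}$ when $t<z/b$, and sets the later coordinates to zero. Write $\|\boldsymbol\mu\|=\sum_t\beta^t|\mu_t|$. Then
$$\|\boldsymbol\mu-g_z(\boldsymbol\mu)\|=O(ze^{-z}),\qquad|g_z(\Omega)|\le\prod_{t<z/b}2e^{z-bt}\le e^{z^2/(2b)+O(z)}.\tag{7}$$
We use the coarse map $g=g_z$ with $z=\frac54\sqrt{b\ell}$.

**Summary.** For each $(s,a)$, take $n=\lceil\varepsilon^{-2}e^{-\frac94\sqrt{b\ell}}\rceil$ next states, selected as in the proof of Theorem 3. Let $\widehat T(s,a,\cdot)$ be their empirical distribution, and put
$$\Delta_{s,a}(\boldsymbol\mu)=\sum_{s'}(T-\widehat T)(s,a,s')\,V(s',\boldsymbol\mu).$$
Store the $n$ states. For each $\boldsymbol\mu\in g(\Omega)$, also store $r(s)+\beta\Delta_{s,a}(\boldsymbol\mu)$ to precision $\varepsilon^2$, and call the stored number $\widehat r(s,a,\boldsymbol\mu)$.

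**Action selection.** The summary determines the unique bounded solution of the $\beta$-contraction equation
$$\widehat W(s,a,\boldsymbol\mu)=\widehat r(s,a,g(\boldsymbol\mu))+\beta\sum_{s'}\widehat T(s,a,s')\max_{a'}\big\{\widehat W(s',a',\boldsymbol\mu^+)-\mu_0c_{a'}\big\}.\tag{8}$$
At profile $\mathbf s$, play a budget-feasible joint action $\mathbf a$ that maximizes
$$\widehat U(\mathbf s,\mathbf a)=\inf_{\boldsymbol\mu\in\Omega}\Big\{\beta B\|\boldsymbol\mu\|+\sum_i\widehat W^i(s^i,a^i,\boldsymbol\mu)\Big\}.\tag{9}$$
This differs from the Lagrange policy in two ways. The future price varies with time, and it is chosen after the action.

### 6.2 Theoretical Guarantees

The following lemma is proved in Appendix B.

**Lemma 5.** *If $\sup|\widehat W^i-W^i|\le\eta$ for every arm, then policy (9) loses at most $2HN\eta+H^3(\bar c\sqrt N+1)$ from every profile.*

**Theorem 3.** *Fix $\beta$ and $\bar c$, and let $\varepsilon$ be sufficiently small. Every arm has a summary, depending on that arm alone, of at most*
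$$SM\min\Big\{\varepsilon^{-2}e^{-2\sqrt{b\ell}}\log_2(2S),\ O\big(S\log(S/\varepsilon)\big)\Big\}$$
*bits with the following property. For any $N\ge16\bar c^2H^6/\varepsilon^2$ arms and any budget $B\ge0$, their summaries determine a stationary $\varepsilon$-optimal policy.*

*Proof.* The function $V(s,\cdot)$ is $\bar c$-Lipschitz in $\|\cdot\|$, so $\Delta_{s,a}$ is $2\bar c$-Lipschitz. For the analysis we also use the fine grid $g_\ell(\Omega)$, which has $e^{O(\ell^2)}$ points.

Draw the $n$ next states independently from $T(s,a,\cdot)$. By Hoeffding's inequality and a union bound, with positive probability
$$|\Delta_{s,a}(\boldsymbol\mu')-\Delta_{s,a}(\boldsymbol\mu'')|\le O(\ell/\sqrt n)\,\|\boldsymbol\mu'-\boldsymbol\mu''\|$$
holds for all $\boldsymbol\mu'\in g_\ell(\Omega)$ and $\boldsymbol\mu''\in g(\Omega)$. Select such a sample for each $(s,a)$.

For any $\boldsymbol\mu\in\Omega$, apply this to $g_\ell(\boldsymbol\mu)$ and $g(\boldsymbol\mu)$. By (7),
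$$|\Delta_{s,a}(\boldsymbol\mu)-\Delta_{s,a}(g(\boldsymbol\mu))|\le O(\ell\varepsilon^2)+O\big(\ell^{3/2}\varepsilon\,e^{-\frac18\sqrt{b\ell}}\big)=o(\varepsilon).$$
Thus $W$ satisfies (8) up to a uniform error $o(\varepsilon)$. By contraction, $\sup|\widehat W-W|\le\varepsilon/(4H)$ for small $\varepsilon$. Lemma 5 and the assumption on $N$ then bound the loss by $\varepsilon N$.

By (7), each pair $(s,a)$ uses
$$n\lceil\log_2S\rceil+O(\ell)\,e^{25\ell/32+O(\sqrt\ell)}$$
bits. Since $\varepsilon^{-2}=e^\ell$, this gives the first bound.

For the second bound, store $r$ to precision $\varepsilon^2$ and round each entry of $T$ down to a multiple of $\varepsilon^2/S$. Use these as $\widehat r$ and $\widehat T$ in (8). The equation is still a contraction, and $W$ satisfies it up to $O(\varepsilon^2)$. The same argument applies. ∎

Theorem 3 concerns storage only. The summary is computed from the model, and we do not claim that (9) can be solved efficiently.

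### 6.3 Combining the Bounds

**Corollary 4.** *Fix $\beta\in(0,1)$, $\alpha\in(0,1/2]$ and $c>0$. Let $\varepsilon=S^{-c}$, let costs be unit, and suppose that $2\le M\le\min\{\sqrt S,1/\varepsilon\}$, that $N\ge16H^6/\varepsilon^2$, and that $B\in[\alpha N,(1-\alpha)N]$ is an integer. For sufficiently large $S$:*

*(a) If $c>1/2$, both $\mathrm{mem}$ and $\mathrm{mem}_Q$ are $\Theta(S^2M\log S)$.*

*(b) If $c\le1/2$, then*
$$SM\varepsilon^{-2}e^{-15\sqrt{b\ell}}\le\mathrm{mem}_Q\le\mathrm{mem}\le SM\varepsilon^{-2}e^{-\sqrt{b\ell}}.$$

*Proof.* Identical arms need only one summary. The upper bounds thus follow from Theorem 3, since $\log S=\Theta(\ell)$. For the lower bound in (a), apply Theorem 2 with $k=S$ and $\rho=S^{-\min\{1/6,\,(2c-1)/4\}}$. For (b), take $\rho=1/2$ and $k=\lfloor\frac14\varepsilon^{-2}e^{-14\sqrt{b\ell}}\rfloor$. Then $k\le S$, $\ln k\le\ell$ and $M\le k^{2/3}$, so Theorem 2 applies. ∎

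## 7 Conclusion

For discounted two-action RMABs, neither a finer grid nor a better use of its tables can raise LPQL's worst-case ratio above $B/N$. Changing what is stored does restore near-optimality for many arms, at a cost in memory. Under the conditions of Corollary 4, that cost is $\varepsilon^{-2+o(1)}$ bits per state-action pair until it reaches the size of the model. Beyond that point, no learner that outputs an $\varepsilon$-optimal policy for every arm can be model-free.

We have not determined the exact constant in the exponent of Corollary 4(b). The memory needed with fewer than about $\varepsilon^{-2}$ arms, or when $\beta\to1$ together with $\varepsilon\to0$, also remains open.

## A Proof of Lemma 4

Call $j\in\mathbb Z_P$ *good* if $jv/P$ is at distance at least $1/(8m)$ from the integers for every $v=1,\dots,m-1$. Fix $v$ and let $q=\gcd(v,P)\le m$. Modulo 1, the numbers $jv/P$ run through the multiples of $q/P$, each $q$ times. So this $v$ excludes at most $P/(4m)+m$ values of $j$. In total, at most $P/4+m^2\le P/2$ values are not good.

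Write $\chi(z)=\exp(2\pi\mathrm iz/P)$ and $f_w(z)=\sum_j\widehat f_w(j)\chi(jz)$. Let $\Pi$ keep only the good frequencies of each $f_w$. The good set is symmetric under $j\mapsto-j$. Hence $\Pi$ is a real orthogonal projection of rank at least $p/2$.

Let $x_0$ and $x$ be uniform and independent. Averaging over $x_0$ separates the frequencies:
$$\mathbb E|F_f|^2=\sum_j\mathbb E_x\Big|\sum_w\widehat f_w(j)\,\chi(j\langle w,x\rangle)\Big|^2.$$
For fixed $j$, the Gram matrix of the functions $x\mapsto\chi(j\langle w,x\rangle)$ is the $d$-th tensor power of the $m\times m$ matrix
$$\Gamma_{v,v'}=\frac1R\sum_{y=0}^{R-1}\chi\big(j(v-v')y\big).$$
The diagonal entries of $\Gamma$ equal 1. If $j$ is good, summing the geometric series bounds each other entry by $4m/R$ in absolute value. By Gershgorin's theorem, the least eigenvalue of $\Gamma$ is at least $1-4m^2/R=1-1/(2d)$. The least eigenvalue of the tensor power is therefore at least $1/2$, and
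$$\max|F_f|^2\ge\frac12\sum_{w\in\mathcal W}\ \sum_{j\text{ good}}|\widehat f_w(j)|^2=\frac{\|\Pi f\|_2^2}{P}.$$
The last step uses Parseval's identity and the fact that $f\in\mathbb R^p$ lists one function from each pair $\{f_w,f_{\bar w}\}$. ∎

## B Proof of Lemma 5

Define $U$ as in (9), with $W$ in place of $\widehat W$, so that $|U-\widehat U|\le N\eta$. Let $J(\mathbf s,\mathbf a)$ be the optimal reward when the first joint action is $\mathbf a$. Put $E=H^2(\bar c\sqrt N+1)$. We first show that
$$J(\mathbf s,\mathbf a)\le U(\mathbf s,\mathbf a)\le J(\mathbf s,\mathbf a)+E.\tag{10}$$
This is a version of the fluid approximation bounds in [3, 5]. We prove it because we need constants that do not depend on $S$ or on the number of arm types.

Let $\mathbf s'$ be the random next profile, whose coordinates are independent. Then $U(\mathbf s,\mathbf a)=\sum_ir^i(s^i)+\beta Y$, where
$$Y=\inf_{\boldsymbol\mu\in\Omega}\Big\{B\|\boldsymbol\mu\|+\sum_i\mathbb E\,V^i(s'^i,\boldsymbol\mu)\Big\}.$$
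Lemma 1 gives $\mathbb EJ(\mathbf s')\le Y$, which is the first inequality in (10).

For the second, run an independent randomized policy on each arm from $\mathbf s'$, ignoring the budget. Let $X$ be the expected total discounted reward and $C_t$ the expected total cost in round $t$. The set $\mathcal X$ of attainable vectors $(X,C_0,C_1,\dots)$ is convex, since each arm can choose between two policies by its own initial coin toss.

We use Fan's minimax theorem [19] in the following form. Suppose a function on a product of two convex sets is affine in each argument, and is continuous in the minimizing argument, which ranges over a compact Hausdorff set. Then the infimum and supremum may be exchanged. Since $\Omega$ is compact in the product topology,
$$Y=\inf_{\boldsymbol\mu\in\Omega}\sup_{\mathcal X}\Big\{X+\sum_t\beta^t\mu_t(B-C_t)\Big\}=\sup_{\mathcal X}\Big\{X-H\sum_t\beta^t(C_t-B)^+\Big\}.$$

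Fix such single-arm policies and make them feasible as follows. Whenever the requested actions exceed the budget, retire arms that request a positive cost, one at a time, until the budget is met. Retired arms stay passive forever.

Couple this system with the unconstrained one so that each arm agrees with its copy until it is retired. The unconstrained total cost $Z_t$ is a sum of $N$ independent variables in $[0,\bar c]$. Hence
$$\mathbb E(Z_t-B)^+\le(C_t-B)^++\bar c\sqrt N.$$
Positive costs are at least 1, so at most $(Z_t-B)^++1$ arms are retired in round $t$. Each loses at most $\beta^tH$. The feasible policy therefore earns at least
$$X-H\sum_t\beta^t(C_t-B)^+-E.$$
Taking the supremum gives $\mathbb EJ(\mathbf s')\ge Y-E$, which proves (10).

Finally, let $\widehat{\mathbf a}$ maximize $\widehat U(\mathbf s,\cdot)$ and let $\mathbf a^*$ be an optimal first action. By (10),
$$J(\mathbf s,\widehat{\mathbf a})\ge U(\mathbf s,\widehat{\mathbf a})-E\ge U(\mathbf s,\mathbf a^*)-2N\eta-E\ge J(\mathbf s)-2N\eta-E.$$
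This holds at every profile. Summing the discounted one-step losses bounds the total loss by $H(2N\eta+E)$. ∎
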